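# A short proof of the Azcue–Muler theorems on optimal investment and dividends

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with a Cramér–Lundberg surplus pays dividends and invests in a Black–Scholes stock, without borrowing or short-selling. The drift of the stock is positive and smaller than the discount rate. We give short, self-contained proofs of two results of Azcue and Muler (2010). For every claim-size distribution on $(0,\infty)$, the optimal value function is the smallest viscosity solution of the Hamilton–Jacobi–Bellman equation. When the claims have a bounded density, it is continuously differentiable and is the uniform limit of the value functions of stationary band strategies. The proofs use no comparison principle, no fixed-point construction and only the elementary half of dynamic programming.

*Key words:* Cramér–Lundberg process, dividends, constrained investment, viscosity solution, band strategy.

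## 1. Introduction

De Finetti (1957) proposed to judge an insurance company by the expected discounted dividends it can pay before ruin. For the Cramér–Lundberg model, Gerber (1969) showed that a band strategy is optimal; a direct treatment is given by Schmidli (2008). Azcue and Muler (2005) added reinsurance and used viscosity solutions. Avram, Palmowski and Pistorius (2015) treated spectrally negative Lévy processes, without investment, by means of scale functions and stochastic supersolutions.

Azcue and Muler (2010), cited below as AM, allowed the company to hold any proportion $\gamma\in[0,1]$ of its surplus in a stock. The Hamilton–Jacobi–Bellman (HJB) equation is then nonlocal and of second order, and its ellipticity may degenerate. To obtain the band structure, AM construct classical solutions by a fixed-point method. They identify these with the optimal value function $V$ through barrier strategies, a local verification result and a comparison argument. They then estimate a recursively defined family of strategies. We know of no shorter proof for this model.

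We prove the following results of AM, assuming as they do that the drift of the stock is positive and below the discount rate.

First, for an arbitrary distribution of positive claims, $V$ is a viscosity solution of the HJB equation and lies below every viscosity supersolution. A verification theorem follows. This is Theorem 4.3, which contains Propositions 3.6 and 5.3 and Theorem 5.5 of AM.

Second, suppose that the claims have a bounded density. Then $V$ is continuously differentiable, the surplus axis splits into dividend and no-dividend bands, and stationary strategies built on these bands approximate $V$ uniformly. The last statement is Theorem 6.5, which is Theorem 8.11 of AM with the same sets and the same strategies.

Three observations shorten the proofs.

1. If the control is the *amount* invested rather than the proportion, each generator commutes with translations, and the set of controls grows with the surplus. Averaging right translates of a supersolution therefore gives an exact smooth supersolution, even when the claim distribution has atoms.
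2. A differential inequality for $V'$ shows that the best amount to invest is at least $\min\{x,\kappa\}$ for some $\kappa>0$. This removes the degeneracy, and the regularity of $V$ can be read off the equation without constructing auxiliary solutions.
3. The band strategies can be chosen to pay only across intervals where $V'\le1+\eta$. Itô's formula then shows that they earn at least $V/(1+\eta)$, however many payments they make.

Several tools are borrowed. The relation between viscosity and distributional inequalities is due to Lions (1983) and Ishii (1995). Smoothing by averages of translates is in the spirit of Krylov (2000); Lemma 5.2 of AM also uses a one-sided convolution, with an error term. Deducing the subsolution property from minimality is Perron's method [Ishii (1987); see Bayraktar and Sîrbu (2013) for a stochastic version], and testing it at the boundary follows Soner (1986). Solving the HJB equation for the second derivative is familiar from ruin minimization; see Belkina, Hipp, Luo and Taksar (2014), equation (2.7). Proposition 2.2(b), the level $p/(c-r)$, the formula for the investment and the band strategies come from AM. We prove all that we use beyond standard real analysis and stochastic calculus. The uniqueness results, barrier formulas and numerical examples of AM are not needed and are not reproved.

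Section 2 sets up the problem. Section 3 shows that $V$ is a supersolution, and Section 4 characterizes it. Section 5 deals with regularity and Section 6 with band strategies.

## 2. The control problem

Fix $p,\beta,\sigma>0$ and $c>r>0$. Claims arrive according to a Poisson process $N$ of intensity $\beta$. Their sizes $U_i$ are i.i.d. with distribution function $F$, where $F(0)=0$. Let $W$ be a Brownian motion. These objects are independent, and we use the augmented filtration generated by $W$ and the cumulative claims.

A strategy $\pi=(\gamma_t,L_t)$ consists of a predictable process $\gamma_t\in[0,1]$ and an adapted, nondecreasing, left-continuous process $L_t$ with $L_0=0$. The surplus starting from $x\ge0$ is
$$
X_t=x+\int_0^t(p+ra_s)\,ds+\sigma\int_0^ta_s\,dW_s-\sum_{i=1}^{N_t}U_i-L_t,
$$
where $a_s=\gamma_sX_{s-}$ is the amount held in the stock. The surplus is stopped at the ruin time $\tau=\inf\{t:X_t<0\}$. The strategy is *admissible* if dividends never make the surplus negative. Thus $\Delta L_t:=L_{t+}-L_t\le X_t$ before ruin, and only a claim can cause ruin. We put
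$$
V_\pi(x)=E_x\int_{[0,\tau)}e^{-cs}\,dL_s,\qquad V(x)=\sup_{\pi\text{ admissible}}V_\pi(x).
$$

Functions on $[0,\infty)$ are extended by zero to $(-\infty,0)$. For $a\ge0$, write
$$
G_au=\tfrac12\sigma^2a^2u''+(p+ra)u',\qquad I(u)(x)=\int_{[0,x]}u(x-\alpha)\,dF(\alpha),
$$
$$
M(u)=(c+\beta)u-\beta I(u),\qquad \mathcal L_au=G_au-M(u).
$$
If $u$ is continuous, nonnegative and nondecreasing on $[0,\infty)$, then $I(u)$ is nondecreasing and right-continuous. In that case $M(u)$ is right-continuous and lower semicontinuous, and $M(u)\ge cu$.

The next identity will give both the upper and the lower bounds on the values of strategies.

**Lemma 2.1.** *Let $\phi\in C^2[0,\infty)$, let $\pi$ be admissible, and for $k>x$ let $T_k=k\wedge\tau\wedge\inf\{t:X_t>k\}$. Put $[\phi']_s=\int_0^1\phi'(X_s-z\Delta L_s)\,dz$. Then*
$$
\phi(x)=E_x\Big(e^{-cT_k}\phi(X_{T_k})-\int_0^{T_k}e^{-cs}\mathcal L_{a_s}\phi(X_s)\,ds+\int_{[0,T_k)}e^{-cs}[\phi']_s\,dL_s\Big).\tag{2.1}
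$$
*In particular, if $\phi\ge0$, $\phi'\ge1$ and $\mathcal L_a\phi(y)\le0$ whenever $0\le a\le y$, then $\phi\ge V$.*

*Proof.* Apply Itô's formula to $e^{-cs}\phi(X_s)$ between claims. The continuous and lump-sum dividends together lower this process by the last integral in (2.1). A claim, including the one that causes ruin, changes $\phi(X)$ by $\phi(X_{s-}-U_i)-\phi(X_{s-})$. These jumps have compensator $\beta(I(\phi)-\phi)(X_{s-})\,ds$. Since $0\le X_s\le k$ for $s<T_k$, the Brownian and compensated jump integrals have bounded integrands and mean zero. This proves (2.1).

Under the additional hypotheses, (2.1) gives $\phi(x)\ge E_x\int_{[0,T_k)}e^{-cs}dL_s$. Let $k\to\infty$ and take the supremum over $\pi$. ∎

**Proposition 2.2.**

(a) *$x\le V(x)\le x+p/c$ for $x\ge0$.*

(b) *If $0\le x<y$, then $V(x)+y-x\le V(y)\le e^{(c+\beta)(y-x)/p}V(x)$. Hence $V$ is Lipschitz on $[0,\infty)$ and*
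$$
1\le V'\le(c+\beta)V/p\quad\text{a.e.}\tag{2.2}
$$
*Here the Lipschitz property is asserted on bounded intervals only.*

(c) *$V(x)\ge e^{-ct}E_xV(X_t)$ for every admissible strategy and every deterministic $t>0$.*

*Proof.* (a) For the lower bound, pay $x$ at once. For the upper bound, apply Lemma 2.1 to $\phi(y)=y+p/c$, which satisfies $\mathcal L_a\phi(y)\le p+ry-c\phi(y)\le0$.

(b) From $y$ one may pay $y-x$ and continue with any strategy for $x$. From $x$ one may wait for a time $(y-x)/p$ without investing and, if no claim has arrived, continue with any strategy for $y$.

(c) Fix $\varepsilon>0$ and choose an $\varepsilon$-optimal strategy for each of the points $0,\varepsilon,2\varepsilon,\dots$. Follow the given strategy until time $t$. If ruin has not occurred, pay down to $\varepsilon\lfloor X_t/\varepsilon\rfloor$. Then apply the strategy chosen for that point to the increments of $W$ and of the claims after $t$, which are independent of the past. The result is admissible, so
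$$
V(x)\ge e^{-ct}E_xV(\varepsilon\lfloor X_t/\varepsilon\rfloor)-\varepsilon .
$$
Let $\varepsilon\to0$ and use (b) and Fatou's lemma. ∎

## 3. Supersolutions of the Hamilton–Jacobi–Bellman equation

With $a=\gamma x$, the HJB equation of AM reads
$$
\max\Big\{1-u'(x),\ \max_{0\le a\le x}\mathcal L_au(x)\Big\}=0,\qquad x>0.\tag{3.1}
$$
In this section we describe its supersolutions by linear inequalities and check these for $V$.

We say that $\varphi$ *touches $u$ from below* (*above*) at $x$ if $\varphi$ is $C^2$ near $x$ and $u-\varphi$ has a local minimum (maximum) at $x$.

**Definition 3.1.** Let $u$ be continuous on $[0,\infty)$. It is a *viscosity supersolution at $x$* if every $\varphi$ touching it from below at $x$ satisfies
$$
\varphi'(x)\ge1\quad\text{and}\quad G_a\varphi(x)\le M(u)(x)\ \text{ for all }a\in[0,x].
$$
It is a *viscosity subsolution at $x$* if every $\psi$ touching it from above at $x$ satisfies
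$$
\psi'(x)\le1\quad\text{or}\quad G_a\psi(x)\ge M(u)(x)\ \text{ for some }a\in[0,x].
$$
When no point is named, the property is required at all $x>0$. A *viscosity solution* has both properties.

This is Definition 3.4 of AM, written with test functions. We need two familiar facts.

**Lemma 3.2.** *Let $v$ and $g$ be continuous on an open interval.*

(a) *If $\varphi'(x)\ge0$ whenever $\varphi$ touches $v$ from below at $x$, then $v$ is nondecreasing.*

(b) *If $\varphi''(x)\le g(x)$ whenever $\varphi$ touches $v$ from below at $x$, then $v''\le g$ in the sense of distributions.*

*Proof.* (a) Suppose that $x_1<x_2<x_3$ and $v(x_1)>v(x_2)$. Put $\varphi(x)=-\varepsilon/(x_3-x)$. For small $\varepsilon>0$, the minimum of $v-\varphi$ on $[x_1,x_3)$ is attained in the interior, although $\varphi'<0$.

(b) Subtracting a second primitive of $g$, we may assume $g=0$. If $v$ is not concave, it falls below its chord $\ell$ somewhere in an interval $[x_1,x_2]$. Put $\varphi(x)=\ell(x)+\varepsilon(x-x_1)(x-x_2)$. For small $\varepsilon>0$, the function $v-\varphi$ has an interior minimum, although $\varphi''>0$. ∎

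**Proposition 3.3.** *A continuous function $u$ on $[0,\infty)$ is a viscosity supersolution if and only if $u\ge0$, $u(x)-x$ is nondecreasing and, for every $a>0$,*
$$
G_au\le M(u)\quad\text{in the sense of distributions on }(a,\infty).\tag{3.2}
$$
*In that case (3.2) also holds for $a=0$, and at every $x>0$ the derivative $u'$ has finite one-sided limits with $u'(x-)\ge u'(x+)$.*

*Proof.* Let $u$ be a supersolution. By Lemma 3.2(a), $u(x)-x$ is nondecreasing. The points where a continuous function can be touched from below are dense, and at these points the choice $a=0$ gives $M(u)\ge p$. Letting them tend to $0$, we get $(c+\beta)u(0)\ge p$. Hence $u\ge0$.

Fix $a>0$. The continuous functions
$$
g_n(x)=(c+\beta)u(x)-\beta n\int_{x-1/n}^xI(u)(y)\,dy
$$
dominate $M(u)$ and converge to it in $L^1_{\rm loc}$. Let $z$ be a classical solution of $G_az=g_n$. Every $\varphi$ touching $u-z$ from below at $x>a$ satisfies $G_a\varphi(x)\le0$. In the variable $y=\exp(-2(p+ra)x/(\sigma^2a^2))$, the operator $G_a$ is a smooth positive multiple of $d^2/dy^2$. So Lemma 3.2(b) gives $G_au\le g_n$ on $(a,\infty)$, and (3.2) follows as $n\to\infty$. Letting $a\downarrow0$ gives the case $a=0$.

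Conversely, assume the stated conditions and fix $a>0$. By (3.2),
$$
\tfrac12\sigma^2a^2u'(y)+(p+ra)u(y)-\int_0^yM(u)(s)\,ds\tag{3.3}
$$
is a nonincreasing function of $y>a$. This proves the assertion about one-sided limits.

If $\varphi$ touches $u$ from below at $x>a$, then $u'(x-)\le\varphi'(x)\le u'(x+)$. The three numbers are therefore equal, and $\varphi'(x)\ge1$. The monotonicity of (3.3) and the right-continuity of $M(u)$ give, as $t\downarrow0$,
$$
\tfrac12\sigma^2a^2\big(u'(x+t)-\varphi'(x)\big)\le t\big(M(u)(x)-(p+ra)\varphi'(x)\big)+o(t).
$$
Integrate in $t$ and use $u(x+t)-u(x)\ge\varphi(x+t)-\varphi(x)$. The terms of order $t^2$ give $G_a\varphi(x)\le M(u)(x)$. This holds for $0<a<x$, and by continuity for $0\le a\le x$. ∎

**Proposition 3.4.** *$V$ is a viscosity supersolution of (3.1).*

*Proof.* By Propositions 2.2 and 3.3, only (3.2) remains to be checked. Fix $a>0$ and a nonnegative $\zeta\in C_c^\infty(a,\infty)$. Take $\delta>0$ so small that $\zeta$ is supported in $(a+\delta,\infty)$. Let
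$$
Y_s=(p+ra)s+\sigma aW_s,\qquad \Omega_t=\Big\{\max_{s\le t}|Y_s|<\delta\Big\}.
$$
Then $P(\Omega_t)=1-o(t)$ as $t\downarrow0$.

Starting from $x>a+\delta$, pay no dividends. Hold the amount $a$ in the stock until a claim arrives or $|Y|$ reaches $\delta$, and hold nothing afterwards. Apply Proposition 2.2(c), keeping only the events $\Omega_t\cap\{N_t=0\}$ and $\Omega_t\cap\{N_t=1\}$. This gives
$$
e^{(c+\beta)t}V(x)\ge E\big(V(x+Y_t);\Omega_t\big)+\beta t\,P(\Omega_t)\,I(V)(x-\delta).
$$
Multiply by $\zeta(x)$ and integrate. By Taylor's formula for $\zeta$, the first term on the right becomes
$$
\int V(y)\,E\big(\zeta(y-Y_t);\Omega_t\big)\,dy=\int V\zeta+t\int V\big(\tfrac12\sigma^2a^2\zeta''-(p+ra)\zeta'\big)+o(t);
$$
all the integrands vanish outside a fixed compact set. Comparing the terms of order $t$, we obtain
$$
\int V\big(\tfrac12\sigma^2a^2\zeta''-(p+ra)\zeta'\big)\le\int\big((c+\beta)V(x)-\beta I(V)(x-\delta)\big)\zeta(x)\,dx .
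$$
Letting $\delta\downarrow0$ gives (3.2). ∎

## 4. Minimality of $V$ and verification

We first show that $V$ lies below every supersolution. The other results of this section follow from that fact.

Let $\rho_n\in C_c^\infty(0,1/n)$ be nonnegative with integral one. For $u$ continuous on $[0,\infty)$, define
$$
u_n(x)=\int u(x+y)\rho_n(y)\,dy,\qquad x\ge0.\tag{4.1}
$$

**Proposition 4.1.** *Every viscosity supersolution $u$ of (3.1) satisfies $u\ge V$.*

*Proof.* The function $u_n$ is smooth on $[0,\infty)$. By Proposition 3.3, $u_n\ge0$ and $u_n'\ge1$. Since $u\ge0$, we also have $I(u_n)(x)\le\int I(u)(x+y)\rho_n(y)\,dy$. If $0\le a\le x$, then $\rho_n(\cdot-x)$ is supported in $(a,\infty)$, so (3.2) gives
$$
G_au_n(x)\le\int M(u)(x+y)\rho_n(y)\,dy\le M(u_n)(x).
$$
By Lemma 2.1, $u_n\ge V$. Let $n\to\infty$. ∎

**Corollary 4.2.** *If $v\le V$ is continuous on $[0,\infty)$ and is a supersolution at every $x>0$ with $v(x)<V(x)$, then $v=V$.*

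*Proof.* At a point where $v(x)=V(x)$, any function touching $v$ from below also touches $V$ from below, and $M(v)(x)\ge M(V)(x)$. By Proposition 3.4, $v$ is a supersolution there too. Proposition 4.1 now gives $v\ge V$. ∎

**Theorem 4.3.** *Let $c>r>0$ and let $F$ be any distribution function with $F(0)=0$.*

(a) *$V$ is a viscosity solution of (3.1), and it is the smallest viscosity supersolution. It is also a subsolution at $x=0$, where local maxima are taken relative to $[0,\infty)$.*

(b) *If $u$ is a viscosity supersolution and each $u(x)$ is a limit of values $V_{\pi_n}(x)$ of admissible strategies, then $u=V$.*

*Proof.* Part (b) follows from Proposition 4.1, because $u\le V$. In (a), only the subsolution property remains.

Suppose that it fails at $x\ge0$ for a function $\psi$. We may assume $\psi(x)=V(x)$ and, after adding $(y-x)^4$, that $\psi(y)\ge V(y)+(y-x)^4$ near $x$. Since $M(V)$ is lower semicontinuous, there are $\delta,\eta>0$ such that this inequality and
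$$
\psi'(y)>1,\qquad \max_{0\le a\le y}G_a\psi(y)\le M(V)(y)-\eta
$$
hold on $J=[x-\delta,x+\delta]\cap[0,\infty)$.

Take $0<\varepsilon<\min\{\delta^4,\eta/(c+\beta)\}$. Let $v=\min\{V,\psi-\varepsilon\}$ on $J$ and $v=V$ elsewhere. Then $v$ is continuous and $V-\varepsilon\le v\le V$, so $M(v)\ge M(V)-\eta$. Near any point where $v<V$ we have $v=\psi-\varepsilon$, so $v$ is a supersolution at all such positive points. Corollary 4.2 gives $v=V$, which is false at $x$. ∎

Minimality also determines the slope of $V$ at both ends of the half-line.

**Proposition 4.4.** *Let $b=p/(c-r)$.*

(a) *$V(x)=V(b)+x-b$ for $x\ge b$. In particular, $V$ is globally Lipschitz on $[0,\infty)$.*

(b) *$V'(0+)$ exists and $pV'(0+)=(c+\beta)V(0)$.*

*Proof.* (a) Let $v(x)=V(x\wedge b)+(x-b)^+$, so that $x\le v(x)\le V(x)$. For $x>b$ and $a\le x$,
$$
G_av(x)\le p+rx\le cx\le M(v)(x).
$$
Corollary 4.2 gives $v=V$.

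(b) Put $d_0=(c+\beta)V(0)/p$. In view of (2.2), it suffices to show that $V'\ge d$ near $0$ whenever $1<d<d_0$. Since $M(V)(0+)=pd_0$, there is $\delta>0$ with $(p+rx)d<M(V)(x)$ on $[0,\delta]$. By Theorem 4.3(a), $V(x)-dx$ has no local maximum in $[0,\delta)$, not even at $0$. For each $y\le\delta$, its maximum over $[0,y]$ is therefore attained at $y$. Thus it is nondecreasing on $[0,\delta]$. ∎

## 5. Regularity of the optimal value function

From now on, $F$ has a bounded density and $M$ stands for $M(V)$. The density is used only to ensure that $M$ is Lipschitz on $[0,\infty)$. This follows from Proposition 4.4(a) and the identity
$$
I(V)(x)=V(0)F(x)+\int_0^\infty\big(V((x-\alpha)^+)-V(0)\big)\,dF(\alpha).
$$

**Lemma 5.1.** *$V\in C^1[0,\infty)$.*

*Proof.* By Propositions 3.3 and 4.4(b), we only need to exclude $V'(x+)<d<V'(x-)$ at a point $x>0$. In that situation $d>1$. Also $pd<M(x)$, because $pV'\le M$ a.e. and $M$ is continuous. For every $q>0$, the function $\psi(y)=d(y-x)-q(y-x)^2/2$ touches $V$ from above at $x$. But for large $q$,
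$$
\max_{a\ge0}G_a\psi(x)=pd+\frac{r^2d^2}{2\sigma^2q}<M(x),
$$
which contradicts Theorem 4.3(a). ∎

The amount to be invested is
$$
a^*(x)=\min\Big\{x,\ \frac{2\,(M(x)-pV'(x))}{rV'(x)}\Big\},\qquad x\ge0.\tag{5.1}
$$
The next lemma shows that it does not vanish for $x>0$, and that a small surplus is invested entirely.

**Lemma 5.2.** *There is $\kappa>0$ such that $a^*(x)\ge x\wedge\kappa$ for all $x\ge0$.*

*Proof.* For $0<\kappa\le1$, put $m(x)=x\wedge\kappa$ and $Q=M/(p+rm/2)$. The function $Q$ has a Lipschitz constant $C>0$ independent of $\kappa$, because $M$ is Lipschitz and $m$ varies only on $[0,1]$. Choose $\kappa\le r/(2\sigma^2C)$. The assertion is equivalent to $V'\le Q$.

Let $O=\{x>0:V'(x)>Q(x)\}$. If $\varphi$ touches $V$ from below at a point of $O$, the supersolution inequality with $a=m$ gives, at that point,
$$
\tfrac12\sigma^2m^2\varphi''\le M-(p+rm)V'\le-\tfrac12rmV'\le-\tfrac12rm .
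$$
By Lemma 3.2(b), in the sense of distributions on $O$,
$$
(V'-Q)'\le C-\frac r{\sigma^2m}\le-\frac r{2\sigma^2m}.
$$
On a component of $O$, the function $V'-Q$ is thus positive and decreasing, so it cannot vanish at the left endpoint. That endpoint must therefore be $0$. Since $1/m$ is not integrable at $0$, we get $V'(0+)=\infty$, which is false. Hence $O$ is empty. ∎

For $x>0$, define
$$
h(x)=\min_{0<a\le x}\frac{2\,\big(M(x)-(p+ra)V'(x)\big)}{\sigma^2a^2}.\tag{5.2}
$$
By Lemma 5.2, $M(x)-pV'(x)>0$. The quotient is therefore a convex quadratic in $1/a$, and the minimum is attained at $a=a^*(x)$. In particular, $h$ is continuous on $(0,\infty)$.

**Proposition 5.3.**

(a) *On the open set $\{x>0:V'(x)>1\}$, the function $V$ is $C^2$ and $V''=h$.*

(b) *$V'$ is locally Lipschitz on $(0,\infty)$. Almost everywhere, $V''\le h$ and $V''\in\{0,h\}$.*

(c) *$a^*$ is locally Lipschitz on $[0,\infty)$, and $x^2V''(x)$ is essentially bounded.*

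*Proof.* A function touching $V$ at $x>0$ has derivative $V'(x)$ there. The supersolution property therefore says that $\varphi''(x)\le h(x)$. Where $V'(x)>1$, the subsolution property says that $\psi''(x)\ge h(x)$; the choice $a=0$ is excluded because $pV'(x)<M(x)$. Applying Lemma 3.2(b) to $V$ and to $-V$, we get $V''\le h$ in distributions, with equality on $\{x>0:V'(x)>1\}$. This proves (a).

On a compact interval in $(0,\infty)$, the function $V'-1$ is continuous and nonnegative, and its derivative is bounded by $\max|h|$ wherever it is positive. Hence it is Lipschitz there. Its derivative vanishes at any zero where it exists. This proves (b).

On $[0,\kappa]$ we have $a^*(x)=x$, so $x^2h(x)$ is bounded near $0$. Now (c) follows from (b) and Proposition 4.4(a). ∎

## 6. Band strategies

We keep the assumption that $F$ has a bounded density. The bands are determined by the closed set $\mathcal D=\{x\ge0:V'(x)=1\}$, which contains $[b,\infty)$.

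**Definition 6.1.** We split $[0,\infty)$ into three disjoint sets.

- $\mathcal B_0$ is the set of $x>0$ such that $(x-\vartheta,x]\subset\mathcal D$ for some $\vartheta>0$.
- $\mathcal C_0$ consists of $[0,\infty)\setminus\mathcal D$ and the positive isolated points of $\mathcal D$.
- $\mathcal A_0$ consists of the remaining points.

We also write $\mathcal K=\mathcal A_0\cup\mathcal B_0$ and $\Lambda(x)=p+rx-M(x)$.

**Proposition 6.2.**

(a) *$\mathcal B_0$ is a disjoint union of left-open, right-closed intervals and a half-line containing $(b,\infty)$. All their left endpoints belong to $\mathcal A_0$. In particular, $\mathcal A_0$ and $\mathcal B_0$ are nonempty.*

(b) *$\mathcal C_0$ is open in $[0,\infty)$ and contained in $[0,b)$. The right endpoint of each of its components belongs to $\mathcal A_0$.*

(c) *On $\mathcal C_0\setminus\{0\}$, the function $V$ is $C^2$ and $\max_{0\le a\le x}\mathcal L_aV(x)=\mathcal L_{a^*(x)}V(x)=0$.*

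(d) *$\Lambda\le0$ on $\mathcal D$, and $\Lambda=0$ on $\mathcal D\setminus\mathcal B_0$.*

*Proof.* (a) The set $\mathcal B_0$ is the union of the components of $\mathcal D$ of positive length, each without its left endpoint. These endpoints are not isolated in $\mathcal D$, so they lie in $\mathcal A_0$.

(b) The set $\mathcal K$ is obtained from $\mathcal D$ by deleting isolated points. So it is closed and contains $[b,\infty)$. The right endpoint of a component of $\mathcal C_0$ lies in $\mathcal K$, and by (a) it cannot lie in $\mathcal B_0$.

(c) Since $V'$ and $h$ are continuous, the equation $V''=h$ extends across the positive isolated points of $\mathcal D$. By (5.2), this is the stated equation.

(d) Let $x\in\mathcal D$. If $x=0$, then $\Lambda(0)=0$ by Proposition 4.4(b). If $x>0$, then (5.2) shows that $h(x)$ has the sign of $-\Lambda(x)$. We use Proposition 5.3(b). If $h(x)<0$, then $V'<1$ just to the right of $x$, which is impossible. If $h(x)>0$, then $V'$ is nondecreasing near $x$, so it equals $1$ just to the left of $x$, and $x\in\mathcal B_0$. ∎

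**Remark 6.3.** Definition 8.4 of AM starts from $\mathcal A=\mathcal D\cap\{\Lambda=0\}$ and $\mathcal B=\mathcal D\cap\{\Lambda<0\}$. By (d), $\mathcal A\cup\mathcal B=\mathcal D$ and $\mathcal B\subset\mathcal B_0$. It follows that their sets $\mathcal A_0,\mathcal B_0,\mathcal C_0$ are those of Definition 6.1.

By (a), the least point of the closed set $\mathcal K$ belongs to $\mathcal A_0$. Thus $\min\mathcal A_0=\min\mathcal K$ exists.

**Definition 6.4.** Let $\mathcal A'\subset\mathcal A_0$ be finite and contain $\min\mathcal A_0$. Let $\theta>0$ be such that $e^{-\theta}y\in\mathcal C_0$ for every positive $y\in\mathcal A'$. For $x\in\mathcal K$, put $y(x)=\max(\mathcal A'\cap[0,x])$. The stationary *band strategy* $\pi(\mathcal A',\theta)$ acts as follows at the current surplus $x$.

- If $x\in\mathcal C_0$, it pays nothing and holds the amount $a^*(x)$ in the stock.
- If $x\in\mathcal K$ and $x>0$, it pays at once the lump sum $x-e^{-\theta}y(x)$.
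- If $x=0\in\mathcal K$, it pays out the premium until the next claim, which causes ruin.

This is the strategy of Definition 8.10 of AM, with simultaneous payments merged into one.

The strategy is well defined and admissible. Indeed, in $\mathcal C_0$ and between claims the surplus solves
$$
dX=(p+ra^*(X))\,dt+\sigma a^*(X)\,dW .
$$
The coefficients are Lipschitz on $[0,b]$, so there is a unique strong solution up to the exit time. It stays nonnegative because $a^*(0)=0$ and $p>0$. Each lump sum sends the surplus either to $0\in\mathcal K$, after which there are no more lump sums, or to one of finitely many points of the open set $\mathcal C_0$. From each of these points the exit time is almost surely positive. By the strong Markov property, the payment times do not accumulate.

**Theorem 6.5.** *Let $c>r>0$ and let $F$ have a bounded density. For every $\varepsilon>0$, there are a finite set $\mathcal A'\subset\mathcal A_0$ and $\theta>0$ such that $\pi=\pi(\mathcal A',\theta)$ satisfies*
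$$
0\le V(x)-V_\pi(x)<\varepsilon\qquad\text{for all }x\ge0.
$$
*If $\mathcal A_0$ is finite, one may take $\mathcal A'=\mathcal A_0$.*

*Proof.* Fix $\eta>0$ with $\eta V(b)<\varepsilon$. The function $V'$ is uniformly continuous and equals $1$ on $\mathcal K$. So there is $\delta>0$ such that $V'\le1+\eta$ at all points within distance $\delta$ of $\mathcal K$.

Let $\mathcal A'$ consist of $\min\mathcal A_0$ and the right endpoints of the components of $\mathcal C_0$ of length at least $\delta$. This is a finite subset of $\mathcal A_0$. Each of its positive elements is the right endpoint of a component of $\mathcal C_0$. We can therefore choose $\theta\le\delta/b$ as required in Definition 6.4.

If $\mathcal A_0$ is finite, then $\mathcal C_0$ has finitely many components, by Proposition 6.2(b). A positive point of $\mathcal A_0$ is a limit from the left of points of $\mathcal C_0$, so it is the right endpoint of one of these components. In this case $\mathcal A'=\mathcal A_0$ once $\delta$ is small enough.

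We claim that
$$
V'\le1+\eta\quad\text{on }[e^{-\theta}y(x),x],\qquad\text{for every }x\in\mathcal K.\tag{6.1}
$$
A point of $[e^{-\theta}y(x),y(x)]$ is within $b\theta\le\delta$ of $y(x)$. A point of $(y(x),x]$ outside $\mathcal K$ lies in a component of $\mathcal C_0$ whose right endpoint belongs to $(y(x),x]$. That endpoint is not in $\mathcal A'$, so the component is shorter than $\delta$. This proves (6.1).

Now fix the initial surplus $x$ and take $k>x\vee b$. Under $\pi$ the surplus never exceeds $x\vee b$, so $T_k=k\wedge\tau$. Moreover, $X_s\in\mathcal C_0\cup\{0\}$ and $a_s=a^*(X_s)$ for almost every $s<\tau$.

Let $V_n$ be the averages (4.1) of $V$. Then $V_n\to V$ and $V_n'\to V'$ uniformly, and $V_n''\to V''$ pointwise on $\mathcal C_0\setminus\{0\}$. Since the averages are taken to the right, Proposition 5.3(c) bounds $z^2V_n''(z)$ uniformly in $z$ and $n$. By Proposition 6.2(c), and by Proposition 4.4(b) at $z=0$,
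$$
\mathcal L_{a^*(z)}V_n(z)\to0\quad\text{boundedly for }z\in\mathcal C_0\cup\{0\}.
$$
Apply (2.1) to $V_n$ and let $n\to\infty$, which is permitted because $V_\pi(x)<\infty$. We obtain
$$
V(x)=E_x\Big(e^{-cT_k}V(X_{T_k})+\int_{[0,T_k)}e^{-cs}[V']_s\,dL_s\Big).
$$
For lump sums, $[V']_s\le1+\eta$ by (6.1). Continuous payments occur only at $0\in\mathcal K$, where $V'=1$. Since $V$ vanishes at ruin,
$$
V(x)\le e^{-ck}V(x\vee b)+(1+\eta)V_\pi(x).
$$
Letting $k\to\infty$ gives $V\le(1+\eta)V_\pi$. Hence $V(x)-V_\pi(x)\le\eta V(b)<\varepsilon$ for $x\le b$. For $x\ge b$ we have $y(x)=y(b)$, so both $V$ and $V_\pi$ have slope one there, and the same bound holds. ∎

## References

Avram, F., Palmowski, Z. and Pistorius, M. R. (2015). On Gerber–Shiu functions and optimal dividend distribution for a Lévy risk process in the presence of a penalty function. *Ann. Appl. Probab.* **25** 1868–1935.

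Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cramér–Lundberg model. *Math. Finance* **15** 261–308.

Azcue, P. and Muler, N. (2010). Optimal investment policy and dividend payment strategy in an insurance company. *Ann. Appl. Probab.* **20** 1253–1302. arXiv:1010.4988.

Bayraktar, E. and Sîrbu, M. (2013). Stochastic Perron's method for Hamilton–Jacobi–Bellman equations. *SIAM J. Control Optim.* **51** 4274–4294.

Belkina, T., Hipp, C., Luo, S. and Taksar, M. (2014). Optimal constrained investment in the Cramer–Lundberg model. *Scand. Actuar. J.* arXiv:1112.4007.

De Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. *Trans. XVth International Congress of Actuaries* **2** 433–443.

Gerber, H. U. (1969). Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Mitt. Verein. Schweiz. Versicherungsmath.* **69** 185–228.

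Ishii, H. (1987). Perron's method for Hamilton–Jacobi equations. *Duke Math. J.* **55** 369–384.

Ishii, H. (1995). On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions. *Funkcial. Ekvac.* **38** 101–120.

Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields* **117** 1–16.

Lions, P.-L. (1983). Optimal control of diffusion processes and Hamilton–Jacobi–Bellman equations, I and II. *Comm. Partial Differential Equations* **8** 1101–1174 and 1229–1276.

Schmidli, H. (2008). *Stochastic Control in Insurance.* Springer, London.

Soner, H. M. (1986). Optimal control with state-space constraint I. *SIAM J. Control Optim.* **24** 552–561.
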